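\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Sone}{\mathbb S^1}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Exact Lagrangian controllability by grazing]{Exact Lagrangian controllability of smooth curves in a planar perfect fluid, by grazing the control zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two-dimensional incompressible Euler equation, controlled on an arbitrary arc $\Gamma$ of the boundary. Take two smooth Jordan curves bounding topological discs of equal area in the fluid. For any smooth initial velocity and any time, we construct a smooth solution carrying the first curve exactly onto the second, provided that the moving curve may touch $\Gamma$ without crossing it. When contact is forbidden, we obtain approximate controllability with controls that stay bounded in $C^\infty$ as the error tends to zero: the curve remains at distance at least $d$ from the boundary, and the error is $O(d^n)$ for every $n$. For an analytic curve in a fluid initially at rest, we show that contact is in general necessary for exactness, and that with bounded controls no better rate holds for all smooth targets.
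\end{abstract}
\maketitle

\section{Introduction and main results}

Let $\Omega\subset\R^2$ be a smooth, bounded, connected open set with exterior normal $\mathbf n$. Let $\Gamma\subset\partial\Omega$ be closed and connected, with nonempty relative interior. The fluid obeys
\begin{equation}\label{euler}
\begin{cases}
\partial_tu+(u\cdot\nabla)u+\nabla p=0,\quad \operatorname{div}u=0&\text{in }(0,T)\times\Omega,\\
u\cdot\mathbf n=0&\text{on }(0,T)\times(\partial\Omega\setminus\Gamma),\\
u(0,\cdot)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
Throughout, $u_0\in C^\infty(\overline\Omega)$ is divergence free and tangent to $\partial\Omega\setminus\Gamma$. A \emph{solution} is a pair $(u,p)$, smooth on $[0,T]\times\overline\Omega$, and the control consists of its traces on $\Gamma$. The simplest solutions are the \emph{potential flows} $u=\nabla\Psi_{v(t)}$, where $v$ has zero mean, is supported in $\Gamma$, and
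\[
\Delta\Psi_v=0\quad\text{in }\Omega,\qquad \partial\Psi_v/\partial\mathbf n=v\quad\text{on }\partial\Omega .
\]

We call \emph{contour} a smoothly embedded Jordan curve which lies in $\Omega$ together with its inside. The \emph{area} of a contour is that of its inside. Given two contours $\gamma_0,\gamma_1$ of equal area, let $\gamma(t)$ be the image of $\gamma_0$ under the flow of $u$. We ask two questions. Can one achieve $\gamma(T)=\gamma_1$? If an error $\varepsilon$ is tolerated, must the control become large as $\varepsilon\to0$?

\medskip
O.~Glass \& T.~Horsin \cite{GH1} proved that $\gamma(T)$ can be brought arbitrarily close to $\gamma_1$ in any $C^k$ norm, under the constraint
\begin{equation}\label{open}
\gamma(t)\subset\Omega\qquad\text{for all }t\in[0,T].
\end{equation}
They also observed that, under \eqref{open}, exact controllability fails: in a fluid initially at rest, an analytic curve remains analytic (see also \cite[Remark 3]{GH2}).

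T.~Horsin \& O.~Kavian \cite{HK} studied the linear problem behind this result, that of prescribing the normal velocity on a contour $\gamma$. Their Theorem 1.1 states that the normal derivatives of $\Psi_v$ on $\gamma$, for $v\in H^{-1/2}(\partial\Omega)$ of zero mean and supported in $\Gamma$, are dense among the elements of $H^{-1/2}(\gamma)$ of zero mean. In a rectangle, they showed that producing the $n$-th Fourier mode at distance $\ell_*$ from the control takes boundary data growing exponentially in $n\ell_*$. They concluded that a practical method needs the curve to be near $\Gamma$. Exponential costs are a general feature of Runge approximation, see A.~R\"uland \& M.~Salo \cite{RS}.

These facts suggest that the cost must blow up as $\varepsilon\to0$. We show that it need not. The reason is that exact controllability holds as soon as $\Omega$ is replaced with $\overline\Omega$ in \eqref{open}.

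\begin{theorem}\label{exact}
Let $T>0$ and $u_0$ be given, and let $\gamma_0,\gamma_1$ be contours of equal area. There is a solution of \eqref{euler} such that $\gamma(t)\subset\overline\Omega$ for all $t\in[0,T]$ and
\[
\gamma(T)=\gamma_1 .
\]
At each time the inside of $\gamma(t)$ lies in $\Omega$, and $\gamma(t)\cap\partial\Omega$ is either empty or a single point interior to $\Gamma$. If $u_0=0$, the solution can be taken to be a potential flow.
\end{theorem}

No particle of the patch leaves the domain: the curve rolls on $\Gamma$, with zero normal velocity at the point of contact. Lifting it slightly brings us back to the setting of \cite{GH1,HK}.

\begin{theorem}\label{bounded}
Under the same assumptions, there are $d_0>0$ and solutions $u^d$ of \eqref{euler}, smooth in $(d,t,x)\in[0,d_0]\times[0,T]\times\overline\Omega$, with the following properties. For $0<d\le d_0$ the curves $\gamma^d(t)$ issued from $\gamma_0$ satisfy \eqref{open} and, with suitable parameterizations,
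\[
\min_{0\le t\le T}\dist(\gamma^d(t),\partial\Omega)\ge d,\qquad
\|\gamma^d(T)-\gamma_1\|_{C^k}\le C_{k,n}\,d^{\,n}\quad\text{for all }k,n .
\]
In particular, approximate controllability holds with controls bounded in every $C^k$ norm independently of the error. If $u_0=0$, the $u^d$ can be taken to be potential flows.
\end{theorem}

Our last result shows that the contact in Theorem \ref{exact} is necessary and that the rate in Theorem \ref{bounded} is optimal.

\begin{theorem}\label{lower}
Let $u_0=0$ and let $\gamma_0$ be an analytic contour. Consider solutions, potential or not, for which $\gamma(t)$ stays in $\overline\Omega$.
\begin{itemize}
\item[(i)] If $\gamma(T)$ is a contour containing no analytic arc, then every particle of $\gamma_0$ touches $\Gamma$ at some time.
\item[(ii)] Let $\varepsilon:(0,1]\to(0,\infty)$ be nondecreasing, with $\varepsilon(d)=O(d^n)$ for every $n$. There is a contour $\gamma_1$, with the same area as $\gamma_0$, such that the following holds for all small $d>0$. If $\dist(\gamma(t),\Gamma)\ge d$ for all $t$, and the Hausdorff distance between $\gamma(T)$ and $\gamma_1$ is at most $\varepsilon(d)$, then
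\[
\int_0^T\|\nabla u(t)\|_{L^\infty(\Omega)}\,dt\ge\log(1/d).
\]
\end{itemize}
\end{theorem}

Later work on Lagrangian control from the boundary or from a remote region, such as \cite{GH2,GH3,LSZ,HLS}, gives approximate results. Exact results are available for finite-dimensional objects, such as a rigid body \cite{GKS} or point vortices \cite{AHY}. We know of no earlier exact boundary controllability result for arbitrary smooth contours, nor of a bound on the control independent of the error.

\medskip
The mechanism is the following. A boundary datum of frequency $n$ is damped by $e^{-|n|y}$ at height $y$ above $\Gamma$. A particle which grazes $\Gamma$ at time $0$ has a height comparable to $t^2$. Over time it therefore feels this datum through the factor
\begin{equation}\label{gauss}
\int_\R e^{-|n|t^2}\,dt=\sqrt{\pi/|n|}.
\end{equation}
If all the particles of the curve graze $\Gamma$ in turn, the exponential loss found in \cite{HK} is thus reduced to half a derivative, which the Nash--Moser theorem can absorb. The difficulty is that grazing is unstable: a perturbed curve may cross $\Gamma$ or miss it. We restore the contact with one scalar function of time, and show that this does not affect the principal part \eqref{gauss}.

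Several tools are borrowed. Linearizing around a well-chosen loop, transporting the vorticity in a larger domain and rescaling time all come from J.-M.~Coron's return method \cite{Co}, as used in \cite{GH1,GH2}. The Nash--Moser theorem was applied to controllability by K.~Beauchard \cite{Be} and, on groups of diffeomorphisms, by A.~Agrachev \& M.~Caponigro \cite{AC}. Lemma \ref{dense} is a Lie bracket argument of the kind found in \cite{AS}.

Section \ref{s:roll} constructs the rolling motions, and Section \ref{s:pert} perturbs them without losing contact. Theorems \ref{exact} and \ref{bounded} are proved in Section \ref{s:exact}, and Theorem \ref{lower} in Section \ref{s:lower}.

\section{Rolling a curve on the control zone}\label{s:roll}

We write $\nabla^\perp=(-\partial_2,\partial_1)$ and $\{\psi,\varphi\}=\nabla^\perp\psi\cdot\nabla\varphi$. We regard $\overline\Omega$ as a subset of a large flat torus $\T^2$, and fix an extension operator $E$, bounded from $H^s(\Omega)$ to $H^s(\T^2)$ for all $s\ge0$.

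Let $S$ be the component of $\partial\Omega$ containing $\Gamma$. For $h\in C^\infty(S)$, let $\cP h$ be the harmonic function equal to $h$ on $S$ which is constant, with zero flux, on each other component. Put $V_h=\nabla^\perp E\cP h$. In $\Omega$ this field has no curl and no circulation. It therefore equals $\nabla\Psi_v$, where $v$ is, up to sign, the tangential derivative of $h$.

Fix open arcs $\Gamma_0\subset\subset\Gamma_1$, with $\overline{\Gamma_1}\ne S$ contained in the interior of $\Gamma$. By the Riemann mapping theorem, applied to a smooth simply connected subdomain, there is a conformal chart $x+iy$, smooth up to the boundary, on a neighborhood of $\overline{\Gamma_0}$ in $\overline\Omega$, in which $\Omega$ is $\{y>0\}$. We extend $y$ to a smooth function on $\T^2$, positive in $\Omega$ and negative outside $\overline\Omega$. Finally we choose $h_0\in C_c^\infty(\Gamma_1)$ such that $V_0:=V_{h_0}$ satisfies
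\begin{equation}\label{inward}
V_0\cdot\nabla y>0\quad\text{on }\overline{\Gamma_0}.
\end{equation}

\begin{lemma}\label{runge}
Let $\gamma$ be a contour and $D$ the closure of its inside. Each harmonic polynomial is a limit in $C^\infty(D)$ of functions $\cP h+\mathrm{const}$ with $h\in C_c^\infty(\Gamma_0)$. The traces of these functions are dense in $C^\infty(\gamma)$.
\end{lemma}

\begin{proof}
Let $P$ be a harmonic polynomial. We apply the density theorem of \cite{HK} recalled above, with a closed subarc of $\Gamma_0$ and a slightly larger contour $\gamma'$. It gives fields $\nabla\Psi_v$ whose normal components tend to that of $\nabla^\perp P$ in $H^{-1/2}(\gamma')$. After mollification we may assume that $v\in C_c^\infty(\Gamma_0)$, still with zero mean. Then $\nabla\Psi_v=V_h$ with $h\in C_c^\infty(\Gamma_0)$. The energy estimate for the Neumann problem inside $\gamma'$ and interior regularity give the first claim.

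A smooth real function on $\gamma$ is the real part of some $G\in C^\infty(D)$ holomorphic inside $\gamma$. Applying Mergelyan's theorem to $G^{(k)}$ and integrating $k$ times, we approximate $G$ in $C^k(D)$ by polynomials. This gives the second claim.
\end{proof}

A \emph{motion} is a smooth map $c:[0,1]\times\Sone\to\overline\Omega$ such that $c(0,\cdot)$ parameterizes a contour, $c(1,\Sone)\subset\Omega$, and
\[
\partial_tc=V_{h(t)}(c)\qquad\text{for some }h\in C_c^\infty((0,1)\times\Gamma_1).
\]
The curves $c(t,\cdot)$ are embedded and enclose a constant area. Their insides remain in $\Omega$, since no point outside $\overline\Omega$ is ever crossed. We set $Y(t,\sigma)=y(c(t,\sigma))\ge0$.

\begin{definition}
A motion is \emph{grazing} if, for each $t$, the function $Y(t,\cdot)$ has at most one zero $\sigma_*(t)$, and if $c\in\Gamma_0$ and $\partial_\sigma^2Y>0$ at such a zero. When there is a zero, $t$ is a \emph{contact time}. It is a \emph{rolling time} if all nearby times are contact times and $\sigma_*'(t)\neq0$. A grazing motion is \emph{sweeping} if each $\sigma\in\Sone$ equals $\sigma_*(t)$ for some rolling time $t$.
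\end{definition}

Motions can be reversed and concatenated. We may also use controls which are only piecewise smooth in time. Indeed, a monotone change of time, flat at the junctions and constant near the ends, makes them smooth and preserves the rolling times away from the junctions.

Fix an area, and let $\mathcal E$ be the set of positively oriented parameterizations of contours of that area, with the $C^\infty$ topology. By \cite{GH1}, two homotopic smooth Jordan curves in $\Omega$ enclosing equal areas are related by the flow of a smooth, time-dependent, divergence free field which keeps the curve in $\Omega$. The orientation preserving diffeomorphisms of $\Sone$ form a connected group. Hence any two elements of $\mathcal E$ are joined by a smooth path in $\mathcal E$.

We need an approximation result which keeps track of individual particles.

\begin{lemma}\label{dense}
Let $c_0\in\mathcal E$. The final states $c(1,\cdot)$ of the motions which start from $c_0$ and remain in $\Omega$ are dense in $\mathcal E$.
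\end{lemma}

\begin{proof}
Let $\mathcal R$ be their closure in $\mathcal E$, and let $U$ be the inside of any contour. Denote by $\mathfrak g$ the set of $H\in C^\infty(U)$ such that the flow of $\nabla^\perp H$, in either direction of time, keeps each curve of $\mathcal R$ in $\mathcal R$ for as long as the curve stays in $U$.

This set contains the constants and the functions $\cP h$ with $h\in C^\infty_c(\Gamma_0)$. It is closed, by continuous dependence of flows. It is also stable under linear combinations and Poisson brackets. Indeed, the Trotter and commutator product formulas converge in $C^\infty$ on compact sets, and their intermediate points stay close to the limiting trajectories. By Lemma \ref{runge}, $\mathfrak g$ contains the harmonic polynomials. With $z=x_1+ix_2$ we have
\[
\{z^{j+1},\bar z^{\,k+1}\}=-2i(j+1)(k+1)\,z^j\bar z^{\,k}.
\]
Thus $\mathfrak g$ contains all real polynomials, and $\mathfrak g=C^\infty(U)$.

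Now let $(e_t)$ be a smooth path in $\mathcal E$ starting from $c_0$. As the area is constant, $\partial_te_t$ has zero flux through the curve. So there are smooth functions $H_t$ with $\partial_te_t=\nabla^\perp H_t(e_t)$. Divide the path into pieces, each contained in some $U$ as above, and approximate $H_t$ by functions piecewise constant in time. We find, piece after piece, that the path lies in $\mathcal R$.
\end{proof}

\begin{proposition}\label{loop}
For each $c_0\in\mathcal E$ there is a sweeping motion from $c_0$ to $c_0$.
\end{proposition}

\begin{proof}
The values taken by $\sigma_*$ at rolling times form an open set. By compactness and concatenation, it suffices to find, for a given $\sigma_0$, a grazing loop having a rolling time with $\sigma_*=\sigma_0$.

\smallskip\noindent\textbf{Step 1. Rolling.}
Fix $P\in\Gamma_0$. Attach to the inside of $c_0$ a thin finger reaching $P$, and remove the same area elsewhere. This gives a positively oriented curve $e$, of the right area and with inside in $\Omega$, which meets $\partial\Omega$ only at $e(\sigma_0)=P$ and satisfies $(y\circ e)''(\sigma_0)>0$. Choose $h_1\in C_c^\infty(\Gamma_1)$ such that, with $V_1=V_{h_1}$, the restriction of $V_1\cdot\nabla y$ to $\partial\Omega$ has a simple zero at $P$.

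For $c$ near $e$ in $C^2(\Sone)$, the function $y\circ c$ has a unique minimum point $\sigma_*(c)$, which is nondegenerate. Set
\[
m(c)=y\big(c(\sigma_*(c))\big),\qquad a(c)=-\frac{V_1\cdot\nabla y}{V_0\cdot\nabla y}\big(c(\sigma_*(c))\big).
\]
By the implicit function theorem these are $C^1$ functions of $c\in C^2(\Sone)$. Hence the equation
\begin{equation}\label{rollode}
\partial_tc=V_1(c)+a(c)V_0(c)
\end{equation}
has a local flow in $C^2(\Sone)$, and $m$ is constant along it by the choice of $a$. Smooth initial curves give smooth solutions. Indeed $c$ is transported by $V_1+a(t)V_0$, so if $a(t)$ is $C^j$, then $c$, $\sigma_*$ and $a$ are $C^{j+1}$ in time.

For the solution issued from $e$ we have $a=0$ at $t=0$. Since $e'(\sigma_0)$ is tangent to $\partial\Omega$, the choice of $h_1$ gives
\[
\sigma_*'(0)=-\frac{\partial_t\partial_\sigma Y}{\partial_\sigma^2Y}(0,\sigma_0)\neq0 .
\]
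By continuity, there are $t_0>0$ and a $C^2$-neighborhood $\mathcal O$ of $e$ with the following property. If $\tilde e\in\mathcal O$ and $m(\tilde e)=0$, the solution of \eqref{rollode} issued from $\tilde e$ has, for $|t|\le t_0$, a single nondegenerate contact, located in $\Gamma_0$. Moreover $\sigma_*'\ne0$, and $\sigma_*$ takes the value $\sigma_0$ in $(-t_0,t_0)$.

\smallskip\noindent\textbf{Step 2. Landing.}
By \eqref{inward}, $m$ has a positive derivative along the flow of $V_0$ near $e$. Flowing $e$ for a short time thus gives a curve $e^+\in\mathcal E$. Any curve sufficiently near $e^+$ is carried by $-V_0$ to a first contact $\tilde e\in\mathcal O$. By Lemma \ref{dense}, such a curve can be reached from $c_0$ within $\Omega$. We reach it, land at $\tilde e$, and follow \eqref{rollode} backwards to time $-t_0$ and then forwards to time $t_0$. Finally we retrace the whole path.
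\end{proof}

\section{Perturbations which preserve the contact}\label{s:pert}

\subsection{Tame maps}
We use the framework of R.~S.~Hamilton \cite{Ha}. Our spaces are finite products of copies of $\R$ and of spaces of smooth functions on compact manifolds, possibly with boundary. They are graded by the Sobolev norms $\|\cdot\|_s$. For a parameter $\mu$ in such a space we write
\[
[\mu]_s=1+\|\mu\|_{s+\nu},
\]
where $\nu$ is independent of $s$ but may increase from line to line. We always work near a fixed $\mu^*$, so finitely many of the $[\mu]_s$ may be assumed bounded.

A continuous map $\mathcal N$ is \emph{tame} if locally $\|\mathcal N(\mu)\|_s\le C_s[\mu]_s$ for all large $s$. It is \emph{smooth tame} if it is smooth and all its differentials, including $\mathcal N$ itself, are tame. Products, compositions, integration and inversion of diffeomorphisms are smooth tame \cite[Part II, \S2]{Ha}. So is the solution of a nondegenerate scalar equation with parameters, which amounts to inverting a diffeomorphism.

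\begin{theorem}[{\cite[II.3.1.1, III.1.1.1, III.1.1.3]{Ha}}]\label{NM}
\emph{(a)} If the inverses of a smooth tame family of linear isomorphisms form a tame family, then they form a smooth tame family.

\emph{(b)} If $\mathcal N$ is smooth tame and $D\mathcal N$ has a smooth tame family of inverses on an open set, then $\mathcal N$ is locally invertible there, with smooth tame inverse.

\emph{(c)} If $\mathcal N$ is smooth tame and $D\mathcal N$ has a smooth tame family of right inverses on an open set, then $\mathcal N$ is an open map there.
\end{theorem}

In (a) only the estimates need checking. Continuity follows from them and from the identity $L_1^{-1}-L_2^{-1}=L_1^{-1}(L_2-L_1)L_2^{-1}$.

We shall also use the usual product and composition estimates, in dimensions one and two. If a function $a$ and a diffeomorphism $\Theta$ depend tamely on $\mu$, then for real $s\ge4$
\begin{equation}\label{moser}
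\|a\varphi\|_s+\|\varphi\circ\Theta\|_s\le C_s\big(\|\varphi\|_s+[\mu]_s\|\varphi\|_4\big).
\end{equation}

\subsection{Adding vorticity}
For $\omega$ defined on $\T^2$, let $K\omega=E\psi$, where $\Delta\psi=\omega$ in $\Omega$, $\psi=0$ on $S$, and $\psi$ is constant with zero flux on each other component. The operator $K$ is bounded from $H^s$ to $H^{s+2}$. Let $\psi_\kappa$ be the harmonic function which vanishes on $S$ and is constant on the other components, with fluxes given by the vector $\kappa$. For a control $h\in C^\infty([0,1]\times S)$ and data $q=(\omega_0,\kappa,c_0)$, consider on $\T^2$ the system
\begin{equation}\label{sys}
\begin{gathered}
\partial_t\omega+\{\Psi,\omega\}=0,\qquad \partial_tc=\nabla^\perp\Psi(t,c),\qquad(\omega,c)|_{t=0}=(\omega_0,c_0),\\
\Psi=K\omega+E\cP h+E\psi_\kappa .
\end{gathered}
\end{equation}
If $h(t)$ is locally constant on $S\setminus\Gamma$, then $u=\nabla^\perp\Psi|_{\overline\Omega}$ solves the Euler equation and is tangent to $\partial\Omega\setminus\Gamma$. Indeed $\partial_tu+(u\cdot\nabla)u$ has no curl, and it has no circulation on the components other than $S$, so it is a gradient.

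From now on we fix a sweeping motion $c^*$ with control $h^*$. It solves \eqref{sys} with $\omega=0$ and $q^*=(0,0,c^*(0,\cdot))$.

\begin{lemma}\label{flow}
For $\mu=(h,q)$ near $(h^*,q^*)$, system \eqref{sys} has a solution $(\omega,c)$ on $[0,1]$ which is a smooth tame function of $\mu$. Moreover, for real $s\ge4$, the solutions of
\[
\mathcal L\zeta:=\partial_t\zeta+\{\Psi,\zeta\}+\{K\zeta,\omega\}=G
\]
satisfy
\begin{equation}\label{transport}
\sup_t\|\zeta(t)\|_s\le C_s(N_s+[\mu]_sN_4),\qquad N_s=\|\zeta(0)\|_s+\sup_t\|G(t)\|_s,
\end{equation}
and the same holds with any other initial time.
\end{lemma}

\begin{proof}
Consider the smooth tame map
\[
(\omega,c,h,\kappa)\longmapsto\big(\partial_t\omega+\{\Psi,\omega\},\ \partial_tc-\nabla^\perp\Psi(t,c),\ \omega(0),\ c(0),\ h,\ \kappa\big).
\]
Inverting its differential amounts to solving, with given initial values,
\begin{equation}\label{lin}
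\mathcal L\zeta=G,\qquad\partial_t\xi-(D\nabla^\perp\Psi)(c)\,\xi-(\nabla^\perp K\zeta)(c)=\widetilde G .
\end{equation}
The first equation is a transport equation perturbed by an operator bounded on each $H^s$. It therefore has a unique smooth solution. The product and commutator estimates of \cite{KP} give
\[
\frac d{dt}\|\zeta\|_s\le C_s\Big(\|\zeta\|_s+\big(\|\Psi\|_{s+1}+\|\omega\|_{s+1}\big)\|\zeta\|_4\Big)+\|G\|_s .
\]
Apply Gronwall's lemma, first with $s=4$ and then with any $s$. This gives \eqref{transport}, with $(\omega,h,\kappa)$ as the parameter.

The second equation in \eqref{lin} is a linear ordinary differential equation for each $\sigma$, and differentiating it in $\sigma$ gives tame bounds for $\xi$. Time derivatives are read from \eqref{lin}. Each costs at most one space derivative, and the resulting products are bounded by interpolation. Thus the inverse is tame, and Theorem \ref{NM}(a),(b) concludes the proof.
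\end{proof}

Let $\Phi_t$ be the flow of $\nabla^\perp\Psi$. For $c_0$ near $c^*(0,\cdot)$ we can write $c(t,\cdot)=\Phi_t\circ\Theta\circ c^*(0,\cdot)$, where $\Theta-\mathrm{id}$ is a linear extension of $c_0-c^*(0,\cdot)$. So \eqref{moser} and the trace theorem on a fixed curve yield, for $s\geq4$,
\begin{equation}\label{trace}
\|\varphi\circ c(t,\cdot)\|_{H^{s-1/2}(\Sone)}\le C_s\big(\|\varphi\|_{H^s(\T^2)}+[\mu]_s\|\varphi\|_{H^4(\T^2)}\big).
\end{equation}

\subsection{Prescribing the gap}
Let $\mathcal T\subset(0,1)$ be the compact set of contact times of $c^*$. Choose a neighborhood $I\subset(0,1)$ of $\mathcal T$, consisting of finitely many compact intervals. We take it so small that, for $t\in I$ and $c$ near $c^*$, the function $Y(t,\cdot)=y(c(t,\cdot))$ has a unique minimum point $\sigma_*(t)$, which is nondegenerate and at which $V_0\cdot\nabla y>0$. The \emph{gap}
\[
m(t)=Y(t,\sigma_*(t)),\qquad t\in I,
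\]
is a smooth tame function of $c$. We write $m^*$ for the gap of $c^*$.

Choose $\chi\in C_c^\infty(\operatorname{int}I;[0,1])$ equal to $1$ near $\mathcal T$. Choose $t_1<t_2<1$, with $t_1$ later than $I$ and than the support of $h^*$. Choose $\eta\in C_c^\infty((0,1)\times\Gamma_1)$ equal to $1$ on $(I\cup[t_1,t_2])\times\Gamma_0$. We use the controls
\begin{equation}\label{ansatz}
h=h^*+\eta f+b'(t)\,h_0 .
\end{equation}
Here $f\in C^\infty([0,1]\times S)$ is free. Given a small real number $d$, the function $b\in C^\infty([0,1])$ is to be found from
\begin{equation}\label{gap}
(1-\chi)\,b+\chi\,(m-m^*-d)=0\qquad\text{on }[0,1].
\end{equation}

\begin{lemma}\label{feedback}
For $(f,q,d)$ near $(0,q^*,0)$, equation \eqref{gap} has a unique solution $b$ near $0$, which is a smooth tame function of $(f,q,d)$. The control \eqref{ansatz} belongs to $C_c^\infty((0,1)\times\Gamma_1)$. If $d\ge0$, then $Y\ge d$ everywhere. If $d=0$, the set of contact times is exactly $\mathcal T$, and at each of them the contact is a single nondegenerate one in $\Gamma_0$.
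\end{lemma}

\begin{proof}
The left-hand side of \eqref{gap} is smooth tame in $\mu=(b,f,q,d)$ and vanishes at $(0,0,q^*,0)$. We compute its differential in $b$. By \eqref{lin}, the variation $U=(\delta\omega,\delta c)$ solves a system of the form
\[
\partial_tU=\mathcal A(t)U+\delta b'(t)\,G_0(t),\qquad U(0)=0,\qquad G_0=(-V_0\cdot\nabla\omega,\ V_0\circ c).
\]
Let $\mathcal S(t,t')$ be the propagator of $\mathcal A$, and let $\xi(t,t',\sigma)$ be the second component of $\mathcal S(t,t')G_0(t')$. Since $\partial_\sigma Y=0$ at $\sigma_*$, Duhamel's formula gives, for $t\in I$,
\[
\delta m(t)=\int_0^tk(t,t')\,\delta b'(t')\,dt',\qquad k(t,t')=\nabla y\big(c(t,\sigma_*(t))\big)\cdot\xi\big(t,t',\sigma_*(t)\big).
\]
Here $k(t,t)$ is the value of $V_0\cdot\nabla y$ at $c(t,\sigma_*(t))$, which is positive. We also have $\partial_{t'}^j(\mathcal SG_0)=\mathcal S\,(\partial_{t'}-\mathcal A)^jG_0$, and $\mathcal A$ has order one. The estimates of Lemma \ref{flow} therefore show that $k$ is smooth on $\{t\in I,\ 0\le t'\le t\}$, with $\|k\|_{C^n}\le C_n[\mu]_n$.

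After an integration by parts, the linearized equation with right-hand side $r$ reads
\[
\big(1-\chi+\chi\,k(t,t)\big)\,\delta b(t)-\chi\,k(t,0)\,\delta b(0)-\chi\int_0^t\partial_{t'}k(t,t')\,\delta b(t')\,dt'=r(t).
\]
At $t=0$ it gives $\delta b(0)=r(0)$. What remains is a Volterra equation of the second kind, whose leading coefficient has a positive lower bound. It has a unique solution, and $\|\delta b\|_{C^0}\le C\|r\|_{C^0}$ by Gronwall's lemma. Differentiating $n$ times and interpolating, we get
\[
\|\delta b\|_{C^n}\le C_n\big(\|r\|_{C^n}+\|\delta b\|_{C^{n-1}}+[\mu]_n\|r\|_{C^0}\big).
\]
By induction the inverse is tame. Theorem \ref{NM}(a),(b), with $(f,q,d)$ carried along as extra variables, provides $b$.

Equation \eqref{gap} forces $b=0$ where $\chi=0$, which gives the claim on the support. Where $\chi=1$, it forces $m=m^*+d$. Outside the interior of $\{\chi=1\}$, the function $y\circ c^*$ has a positive lower bound, and hence so has $Y$, uniformly for nearby parameters. The remaining claims follow.
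\end{proof}

\section{Exact controllability in $C^\infty$}\label{s:exact}

\subsection{A model operator}
The next lemma is the rigorous form of \eqref{gauss}. We write $\langle n\rangle=(1+n^2)^{1/2}$, and $\langle D\rangle$ for the corresponding Fourier multiplier on $\Sone=\R/2\pi\mathbb Z$.

\begin{lemma}\label{model}
Let $W(\sigma,r,\tau)$ be smooth and supported in a fixed compact subset of $\Sone\times\R^2$. Set
\[
T_Wg(\sigma)=\frac1\pi\iint\frac{\tau^2}{r^2+\tau^4}\,W(\sigma,r,\tau)\,g(\sigma-r)\,dr\,d\tau .
\]
Then for $s\ge0$
\[
\big\|T_Wg-\sqrt\pi\,W(\cdot,0,0)\langle D\rangle^{-1/2}g\big\|_{s+1}\le C_s\big(\|W\|_{C^6}\|g\|_s+\|W\|_{C^{\lceil s\rceil+7}}\|g\|_0\big).
\]
\end{lemma}

\begin{proof}
Suppose first that $W$ does not depend on $\sigma$, and let $\widehat W(\xi,\tau)$ be its Fourier transform in $r$. Then $T_W$ is the Fourier multiplier
\[
a(n)=\frac1{2\pi}\iint e^{-\tau^2|n-\xi|}\,\widehat W(\xi,\tau)\,d\tau\,d\xi .
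\]
We have $\|\widehat W(\xi,\cdot)\|_{C^1}\le C\|W\|_{C^4}\langle\xi\rangle^{-3}$. For $A\ge0$ and $\varphi$ with fixed compact support,
\[
\int e^{-\tau^2A}\varphi(\tau)\,d\tau=\sqrt\pi\,\varphi(0)\langle A\rangle^{-1/2}+O\big(\|\varphi\|_{C^1}\langle A\rangle^{-1}\big).
\]
Treating separately the cases $|\xi|\le|n|/2$ and $|\xi|>|n|/2$, we also find
\[
\langle n-\xi\rangle^{-1}+\big|\langle n-\xi\rangle^{-1/2}-\langle n\rangle^{-1/2}\big|\le C\langle\xi\rangle\langle n\rangle^{-1}.
\]
Hence $a(n)=\sqrt\pi\,W(0,0)\langle n\rangle^{-1/2}+O(\|W\|_{C^4}\langle n\rangle^{-1})$.

In general, expand $W=\sum_je^{ij\sigma}W_j(r,\tau)$ and apply the above to each $W_j$. The sum is estimated by means of $\|W_j\|_{C^4}\le C_k\langle j\rangle^{-k}\|W\|_{C^{4+k}}$ and $\|e^{ij\sigma}v\|_{s+1}\le C_s(\|v\|_{s+1}+|j|^{s+1}\|v\|_0)$.
\end{proof}

\subsection{The linearized problem}
Near the final curve $c^*(1,\Sone)$, choose coordinates $(\theta,z)\in\Sone\times(-z_0,z_0)$ in which this curve is $\{z=0\}$ and the area form is $d\theta\wedge dz$. They are obtained from tubular coordinates by integrating the Jacobian in the normal direction. Nearby curves are graphs $z=\varphi(\theta)$. The area enclosed by such a graph determines the mean of $\varphi$.

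Let $c$ be the solution given by Lemmas \ref{flow} and \ref{feedback}, and let $\varphi$ be the function whose graph is $c(1,\Sone)$. Define
\[
F(f,q,d)=\varphi-\frac1{2\pi}\int_{\Sone}\varphi\,d\theta .
\]
This is a smooth tame map into the smooth functions of zero mean, which form a tame direct summand of $C^\infty(\Sone)$.

\begin{proposition}\label{rightinv}
For $\mu=(f,q)$ near $\mu^*=(0,q^*)$, the differential $D_fF(f,q,0)$ has a smooth tame family of right inverses.
\end{proposition}

\begin{proof}
Throughout the proof $d=0$. Thus $c$ stays in $\overline\Omega$ and has the same contact times as $c^*$.

\smallskip\noindent\textbf{Step 1. The first variation.}
A variation $\delta f$ induces variations $\delta b$, $\delta\omega$ and
\begin{equation}\label{dpsi}
\delta\Psi=E\cP(\eta\,\delta f)+\delta b'\,E\cP h_0+K\delta\omega .
\end{equation}
Define a smooth tame family of linear maps $\mathcal Z(\mu)$ by
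\[
\big(\mathcal Z(\mu)\delta f\big)(\sigma)=\int_0^1\delta\Psi(t,c(t,\sigma))\,dt .
\]
Since $\Phi_t$ preserves area, Duhamel's formula gives
\[
\delta c(1,\cdot)=\nabla^\perp H(c(1,\cdot)),\qquad H=\int_0^1\delta\Psi(t)\circ\Phi_t\circ\Phi_1^{-1}\,dt .
\]
In the coordinates $(\theta,z)$ the field $\nabla^\perp H$ is $(-\partial_zH,\partial_\theta H)$. So $\delta\varphi=\partial_\theta H+\varphi'\partial_zH$, which is the derivative of $H(\theta,\varphi(\theta))$. If $\vartheta(\sigma)$ denotes the $\theta$-coordinate of $c(1,\sigma)$, this means that
\begin{equation}\label{DF}
D_fF\,\delta f=\partial_\theta\big[(\mathcal Z(\mu)\delta f)\circ\vartheta^{-1}\big].
\end{equation}
It is therefore enough to solve $\mathcal Z(\mu)\delta f=Z$ modulo constants, for each $Z\in C^\infty(\Sone)$, by a smooth tame family of linear maps.

\smallskip\noindent\textbf{Step 2. Controls which follow the particles.}
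Let $\sigma_0=\sigma_*(t_0)$, where $t_0$ is a rolling time of $c^*$. Near $t_0$ the map $\sigma_*$ has a smooth inverse $t_*$. Choose a small closed arc $A$ around $\sigma_0$, and then a small closed interval $J\subset\mathcal T$ around $t_0$ with $\sigma_*(J)\subset\operatorname{int}A$. Then $c(J\times A)$ lies in the conformal chart. The function $X=x\circ c$ maps $J\times A$ into $x(\Gamma_0)$. Moreover $\partial_\sigma X\neq0$ there, because $\partial_\sigma Y=0$ at a contact.

The function $Y$ is nonnegative and vanishes for $t=t_*(\sigma)$. By Taylor's formula, for $t\in J$ and $\sigma,\sigma'\in A$,
\[
Y(t,\sigma)=(t-t_*(\sigma))^2B(t,\sigma),\qquad |X(t,\sigma)-X(t,\sigma')|=|\sigma-\sigma'|\,Q(t,\sigma,\sigma'),
\]
with $B,Q$ smooth and $Q>0$. At a contact we have $2B=(\sigma_*')^2\partial_\sigma^2Y>0$. Hence, if $A$ and $J$ are small enough, $B>0$ and
\begin{equation}\label{tau}
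\tau=(t-t_*(\sigma))\sqrt{B/Q}\qquad\text{satisfies}\qquad\partial_t\tau>0\quad\text{on }J\times A\times A .
\end{equation}
We make these choices for $c^*$. Since the contact times do not change, all the properties persist for $\mu$ near $\mu^*$, with the same $A$ and $J$. The functions $t_*,B,Q,\tau$ are smooth tame in $\mu$.

As $c^*$ is sweeping, we can select finitely many pairs $(A_i,J_i)$ such that the interiors of the arcs $\sigma_*(J_i)$ cover $\Sone$. Using $c^*$, we fix the following cutoffs:
\begin{itemize}
\item a partition of unity $(\rho_i)$ subordinate to this cover;
\item $\beta_i\in C_c^\infty(\operatorname{int}J_i)$, equal to $1$ near $t_*(\supp\rho_i)$;
\item $\tilde\rho_i\in C_c^\infty(\operatorname{int}A_i)$, equal to $1$ near $\sigma_*(J_i)$.
\end{itemize}
For $g\in C^\infty(\Sone)$, define $f_i$ in the coordinate $x$ on $\Gamma_0$ by
\[
f_i\big(t,X(t,\sigma')\big)=\beta_i(t)\rho_i(\sigma')g(\sigma'),\qquad(t,\sigma')\in J_i\times A_i,
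\]
and by $0$ elsewhere. Note that $\eta f_i=f_i$. We put
\[
\mathcal M(\mu)g=\sum_if_i,\qquad \mathcal B(\mu)=\mathcal Z(\mu)\mathcal M(\mu).
\]
Both families are smooth tame. Since $b$ is smooth tame as well, there is an integer $\ell\ge5$ such that the variation $\delta b$ induced by $\delta f=\mathcal M(\mu)g$ satisfies
\begin{equation}\label{db}
\sup_t|\delta b'(t)|\le C\|g\|_\ell .
\end{equation}
In the next two steps we prove that, for real $s\ge\ell$,
\begin{equation}\label{elliptic}
\mathcal B(\mu)=w_\mu\langle D\rangle^{-1/2}+R(\mu),\qquad\|R(\mu)g\|_{s+1}\le C_s\big(\|g\|_s+[\mu]_s\|g\|_\ell\big),
\end{equation}
where $w_\mu\in C^\infty(\Sone)$ is positive and smooth tame in $\mu$.

\smallskip\noindent\textbf{Step 3. The principal part.}
Consider the first term of \eqref{dpsi}. If $t\in J_i$ and $\sigma\in\supp(1-\tilde\rho_i)$, the point $c(t,\sigma)$ lies in a fixed compact subset of $\Omega$. There the $C^n$ norm of $\cP f_i(t)$ is at most $C_n\|g\|_\ell$ for every $n$.

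In the chart, let $\cP_0f_i$ be the Poisson integral of $f_i$ in the upper half-plane. The difference $\cP f_i-\cP_0f_i$ is harmonic, is bounded by $C\|g\|_\ell$, and vanishes on the real axis. By Schwarz reflection, its $C^n$ norm on compact subsets of the chart is also at most $C_n\|g\|_\ell$.

Consequently, up to an error whose $H^{s+1}$ norm is at most $C_s[\mu]_s\|g\|_\ell$, the contribution of $f_i$ is
\[
\frac{\tilde\rho_i(\sigma)}\pi\int_{J_i}\!\int_{A_i}
\frac{Y(t,\sigma)\,\beta_i(t)\rho_i(\sigma')\,g(\sigma')\,|\partial_\sigma X(t,\sigma')|}{(X(t,\sigma)-X(t,\sigma'))^2+Y(t,\sigma)^2}\,d\sigma'\,dt .
\]
Take $r=\sigma-\sigma'$ and the function $\tau$ of \eqref{tau} as variables of integration. Since $Y=\tau^2Q$, this expression equals $T_{W_i}g(\sigma)$ with
\[
W_i(\sigma,r,\tau)=\frac{\tilde\rho_i(\sigma)\rho_i(\sigma')\beta_i(t)\,|\partial_\sigma X(t,\sigma')|}{Q\;\partial_t\tau}.
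\]
Thanks to the cutoffs, $W_i$ extends by zero to a smooth function, supported in a fixed compact set and smooth tame in $\mu$. Moreover
\[
W_i(\sigma,0,0)=\rho_i(\sigma)\sqrt{Q/B}\,\big|_{t=t_*(\sigma),\,\sigma'=\sigma}.
\]
Thus $w_\mu:=\sqrt\pi\sum_iW_i(\cdot,0,0)$ is positive. By Lemma \ref{model}, the first term of \eqref{dpsi} contributes an operator of the form \eqref{elliptic}.

\smallskip\noindent\textbf{Step 4. The gap correction and the vorticity.}
The second term of \eqref{dpsi} contributes $\int_0^1\delta b'(t)\,(\cP h_0)(c(t,\sigma))\,dt$. The function $\cP h_0$ is fixed and smooth on $\overline\Omega$. By \eqref{db}, this contribution has $H^{s+1}$ norm at most $C_s[\mu]_s\|g\|_\ell$.

For the third term, write $n_s=\|g\|_s+[\mu]_s\|g\|_\ell$ and $\delta h=\mathcal M(\mu)g+\delta b'h_0$. We have
\[
\mathcal L\,\delta\omega=-\{E\cP\delta h,\omega\},\qquad\delta\omega(0)=0 .
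\]
Using \eqref{moser}, \eqref{db}, elliptic regularity and \eqref{transport}, we find in turn that
\[
\|\delta h\|_s,\qquad\|E\cP\delta h\|_{s+1/2},\qquad\|\delta\omega\|_{s-1/2},\qquad\|K\delta\omega\|_{s+3/2}
\]
are at most $C_sn_s$, uniformly in time. The $H^4$ norms occurring in these estimates are at most $C\|g\|_\ell$, by the case $s=\ell$. Finally \eqref{trace} gives $\|(K\delta\omega)\circ c\|_{s+1}\le C_sn_s$. This proves \eqref{elliptic}.

\smallskip\noindent\textbf{Step 5. Removing the cokernel.}
By \eqref{elliptic}, the operator $\mathcal B(\mu):H^\ell\to H^{\ell+1/2}$ is an isomorphism plus a compact operator. So it is Fredholm of index zero.

At $\mu^*$, take $\delta f=\beta(t)\tilde h$, where $\beta\in C_c^\infty((t_1,t_2))$ has integral $1$ and $\tilde h\in C_c^\infty(\Gamma_0)$. Then $\delta\omega=0$ because $\omega=0$. Also $\delta b=0$, because $\delta f$ acts only after the support of $\chi$. The motion $c^*$ is at rest after $t_1$, so
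\[
\mathcal Z(\mu^*)\delta f=(\cP\tilde h)\circ c^*(1,\cdot).
\]
By Lemma \ref{runge}, these functions and the constants span a dense subspace of $H^{\ell+1/2}$. We may thus choose variations $\delta f_j$ and constants $k_j$ such that the functions $\mathcal Z(\mu^*)\delta f_j+k_j$ form a basis of a complement of the range of $\mathcal B(\mu^*)$. Choose equally many continuous linear forms $\lambda_j$ on $H^\ell$ which separate the points of its kernel. Set
\[
\widetilde{\mathcal B}(\mu)g=\mathcal B(\mu)g+\sum_j\lambda_j(g)\big(\mathcal Z(\mu)\delta f_j+k_j\big).
\]
This family is smooth tame and satisfies \eqref{elliptic} with a new remainder $\widetilde R$. By construction, $\widetilde{\mathcal B}(\mu^*)$ is injective on $H^\ell$.

\smallskip\noindent\textbf{Step 6. Tame inversion.}
We claim that, for $\mu$ near $\mu^*$,
\begin{equation}\label{low}
\|g\|_\ell\le C\|\widetilde{\mathcal B}(\mu)g\|_{\ell+1/2}.
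\end{equation}
Otherwise there are $\mu_n\to\mu^*$ and $g_n$ with $\|g_n\|_\ell=1$ and $\widetilde{\mathcal B}(\mu_n)g_n\to0$ in $H^{\ell+1/2}$. The sequence $\widetilde R(\mu_n)g_n$ is bounded in $H^{\ell+1}$. By \eqref{elliptic} and compactness, a subsequence of $g_n$ converges in $H^\ell$ to some $g\ne0$. The operators $\widetilde{\mathcal B}(\mu_n)$ are uniformly bounded and converge to $\widetilde{\mathcal B}(\mu^*)$ on smooth functions. Hence $\widetilde{\mathcal B}(\mu^*)g=0$, a contradiction.

Having index zero, $\widetilde{\mathcal B}(\mu):H^\ell\to H^{\ell+1/2}$ is therefore invertible. Let $\widetilde{\mathcal B}(\mu)g=Z$ with $Z$ smooth. The identity
\[
g=\langle D\rangle^{1/2}\,w_\mu^{-1}\big(Z-\widetilde R(\mu)g\big)
\]
shows that $g\in H^s$ implies $g\in H^{s+1/2}$, so $g$ is smooth. Together with \eqref{moser} and \eqref{low}, it gives
\[
\|g\|_{s+1/2}\le C_s\big(\|Z\|_{s+1}+\|g\|_s+[\mu]_s\|Z\|_{\ell+1/2}\big).
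\]
The term $\|g\|_s$ is absorbed by interpolation between $H^\ell$ and $H^{s+1/2}$. Thus $\widetilde{\mathcal B}(\mu)^{-1}$ is tame, and it is smooth tame by Theorem \ref{NM}(a). With $g=\widetilde{\mathcal B}(\mu)^{-1}Z$, the variation
\[
\delta f=\mathcal M(\mu)g+\sum_j\lambda_j(g)\,\delta f_j
\]
solves $\mathcal Z(\mu)\delta f=Z$ modulo constants. By \eqref{DF} the proof is complete.
\end{proof}

\begin{corollary}\label{local}
Let $q=(\omega_0,\kappa,c_0)$ be close to $q^*$, and let $\gamma$ be a contour close to $c^*(1,\Sone)$, both in the $C^\infty$ topology. If $\gamma$ and $c_0$ have equal area, there is $f$ close to $0$ for which the solution with $d=0$ satisfies $c(1,\Sone)=\gamma$.
\end{corollary}

\begin{proof}
By Proposition \ref{rightinv} and Theorem \ref{NM}(c), the map $(f,q)\mapsto(F(f,q,0),q)$ is open near $\mu^*$. So we can make the functions whose graphs are $c(1,\Sone)$ and $\gamma$ differ by a constant. This constant is zero, since the areas agree.
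\end{proof}

\subsection{Proof of Theorem \ref{exact}}\mbox{}

\noindent\textbf{Step 1. The case $u_0=0$.}
On the set of contours of a given area, write $\gamma\sim\gamma'$ if some sweeping motion leads from $\gamma$ to $\gamma'$. This relation is symmetric and transitive, and it is reflexive by Proposition \ref{loop}.

Its classes are open. Indeed, apply Corollary \ref{local} to a sweeping loop at $\gamma$, with $q=q^*$. The vorticity and $\kappa$ vanish, so by Lemma \ref{feedback} we obtain a grazing motion from $\gamma$ to any nearby contour of the same area. Preceded by the loop, this motion is sweeping.

Since $\mathcal E$ is connected, there is only one class. A sweeping motion from $\gamma_0$ to $\gamma_1$, rescaled to $[0,T]$, gives the required potential flow.

\smallskip\noindent\textbf{Step 2. The general case.}
We first close the walls. The flux of $u_0$ through each component of $\partial\Omega$ is zero. Hence, in $\Omega$,
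\[
u_0=\nabla^\perp\big(KE\curl u_0+\cP h^0+\psi_\kappa\big)
\]
for some $\kappa$ and some $h^0$ locally constant on $S\setminus\Gamma$. Solve \eqref{sys} with $h=\beta(t/\epsilon)h^0$, where $\beta$ is smooth, $\beta(0)=1$ and $\beta=0$ on $[1/2,\infty)$. The usual $H^s$ energy method gives a smooth solution for a time independent of $\epsilon$, since no time derivative of $h$ enters the estimates. For small $\epsilon<T$, the curve remains in $\Omega$ up to time $\epsilon$. We continue with the global smooth solution of the Euler equation with impermeable walls \cite{Ka}. This gives a solution $\bar u$ on $[0,T]$, tangent to all of $\partial\Omega$ for $t\ge\epsilon/2$, which carries $\gamma_0$ along parameterized contours $\bar c(t,\cdot)$.

By Step 1 there is a sweeping motion $c^*$ from $\bar c(T,\cdot)$ to $\gamma_1$. As $\lambda\to0^+$,
\[
q_\lambda=\big(\lambda E\curl\bar u(T-\lambda),\ \lambda\kappa,\ \bar c(T-\lambda,\cdot)\big)\longrightarrow q^* .
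\]
Fix a small $\lambda$. Corollary \ref{local} gives a solution $\hat u$ on $[0,1]$, with initial value $\lambda\bar u(T-\lambda)$, which carries $\bar c(T-\lambda,\Sone)$ onto $\gamma_1$. Set
\begin{equation}\label{glue}
u(t)=\bar u(t)\quad(t\le T-\lambda),\qquad u(t)=\frac1\lambda\,\hat u\Big(\frac{t-T+\lambda}\lambda\Big)\quad(t\ge T-\lambda).
\end{equation}
This scaling preserves the Euler equation. Just after time $T-\lambda$ the second piece is tangent to $\partial\Omega$, so it agrees with $\bar u$ there by uniqueness. Hence $u$ is smooth. The statements on the contacts follow from Lemma \ref{feedback}. The inside of the curve stays in $\Omega$ because no point outside $\overline\Omega$ is crossed. \qed

\subsection{Proof of Theorem \ref{bounded}}
Let $(f_0,q)$ be the parameters used in Step 2 above. If $u_0=0$, take instead the sweeping motion of Step 1 as $c^*$, with $(f_0,q)=(0,q^*)$. In both cases $F_1=F(f_0,q,0)$ corresponds to $\gamma_1$, and $D_fF(f_0,q,0)$ is onto by Proposition \ref{rightinv}.

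Suppose that $f_1,\dots,f_n$ have been found such that, in $C^\infty(\Sone)$,
\[
F\Big(\sum_{j=0}^nd^jf_j,\ q,\ d\Big)=F_1+d^{\,n+1}e_n+O(d^{\,n+2})
\]
for some $e_n$. For $n=0$ this is Taylor's formula. Choosing $f_{n+1}$ with $D_fF(f_0,q,0)f_{n+1}=-e_n$ gives the same statement at the next order.

By Borel's lemma there is a function $f(d)$, smooth in all its variables, whose Taylor series at $d=0$ is $\sum d^jf_j$. Then $F(f(d),q,d)-F_1=O(d^n)$ in each $C^k$ norm, for every $n$. Since the areas agree, the same estimate holds for the difference of the two graphs.

The corresponding solutions depend smoothly on $d$. We place them on $[0,T]$ by \eqref{glue}, or by a simple rescaling if $u_0=0$. By Lemma \ref{feedback} we have $Y\ge d$, so the curves stay at distance at least $c_1d$ from $\partial\Omega$, for some $c_1>0$. The part of the motion before time $T-\lambda$ does not depend on $d$ and stays in a compact subset of $\Omega$. Replacing $d$ with $d/c_1$ ends the proof. \qed

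\section{The limits of control at a distance}\label{s:lower}

In this section $u_0=0$, and $M=\int_0^T\|\nabla u(t)\|_{L^\infty(\Omega)}\,dt$, where matrices carry the operator norm. We begin with a local and quantitative form of the analyticity argument of \cite{GH1,GH2}.

\begin{lemma}\label{analytic}
Let $0<d\le\dist(\gamma_0,\partial\Omega)$. Suppose that a trajectory $P(t)$ starting on $\gamma_0$ stays in $\overline\Omega$, at distance at least $d$ from $\Gamma$. Then the flow at time $T$ extends holomorphically to the ball of $\mathbb C^2$ with center $P(0)$ and radius $\frac12de^{-3M}$. The extension is bounded by a constant depending only on $\Omega$.
\end{lemma}

\begin{proof}
Let $\delta(t)=\dist(P(t),\partial\Omega)$. When $0<\delta<d$, a nearest boundary point lies outside $\Gamma$, so $u\cdot\mathbf n=0$ there. Hence $\delta'\ge-\|\nabla u\|_\infty\delta$ at almost all such times, and $\delta(t)\ge de^{-M}$ on $[0,T]$.

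By Gronwall's lemma, a particle within $de^{-2M}$ of $P(t)$ at time $t$ was within $de^{-M}$ of $P(t')$ at all earlier times $t'$. It has therefore been in $\Omega$ since time $0$, and it carries no vorticity. Thus $G_t=u_1-iu_2$ is holomorphic in the disc of center $P(t)$ and radius $de^{-2M}$, with $|G_t'|\le\|\nabla u(t)\|_\infty$.

Regard $z=x_1+ix_2$ and $w=x_1-ix_2$ as independent complex variables. The equation of the trajectories extends to the holomorphic system
\[
\dot z=\overline{G_t(\bar w)},\qquad\dot w=G_t(z)
\]
on the bidisc of radius $de^{-2M}$ centered at $(P(t),\overline{P(t)})$. Its Lipschitz constant in the maximum norm is at most $\|\nabla u(t)\|_\infty$. So the solutions which start in the bidisc of radius $de^{-3M}$ remain in the larger bidisc up to time $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(i) A particle which never meets the closed set $\Gamma$ stays at a positive distance from it. By Lemma \ref{analytic}, the flow is an analytic local diffeomorphism near this particle. Hence $\gamma(T)$ contains an analytic arc.

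\smallskip
(ii) The example is in the spirit of Bernstein's theorem on slowly approximable functions. Put
\[
a_j=8\,\varepsilon(2^{-j})+2^{-j^2},
\]
so that $a_j=O(2^{-jn})$ for every $n$. Fix $\varphi_0\in C_c^\infty((\frac14,\frac34))$ with zero mean and $\max\varphi_0=\max|\varphi_0|=1$.

Take a contour of the right area which, in suitable orthonormal coordinates, contains a horizontal segment centered at the origin. For $j\ge j_0$, divide $[2^{-j},2^{1-j}]$ into $2^{5j}$ cells of length $2^{-6j}$. Over each such cell $[\alpha,\alpha+2^{-6j}]$, replace the segment with the graph of $a_j\varphi_0(2^{6j}(x_1-\alpha))$. For $j_0$ large this defines a smooth contour $\gamma_1$ of the same area.

Let $2^{-j-1}<d\le2^{-j}$ with $j$ large. Suppose that a solution satisfies the hypotheses of (ii), but that $M<\log(1/d)$. Parameterize $\gamma_0$ analytically, and let $N(\sigma)$ be the second coordinate at time $T$ of the particle with label $\sigma$. By Lemma \ref{analytic}, $N$ extends holomorphically, with a uniform bound, to a strip of width at least $C^{-1}d^4$. Truncating its Fourier series, we find a real trigonometric polynomial $\Pi$ with
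\begin{equation}\label{degree}
\|N-\Pi\|_\infty\le 2^{-j^2}/8\le a_j/8,\qquad\deg\Pi\le Cj^22^{4j}.
\end{equation}

The Hausdorff distance between $\gamma(T)$ and $\gamma_1$ is at most $a_j/8$. Consider the $2^{5j}$ disjoint open rectangles obtained by multiplying the interiors of the cells of level $j$ by $(-2a_j,2a_j)$. Each contains a point of $\gamma(T)$ at which $N\ge7a_j/8$; choose one in each rectangle. Between two of these points, consecutive along $\gamma(T)$, the curve crosses the boundary of a rectangle. Since $a_j2^{6j}\to0$, a point of such a boundary within $a_j/8$ of $\gamma_1$ has height at most $a_j/8$.

Hence $\Pi-a_j/2$ changes sign at least $2\cdot2^{5j}$ times, and $\deg\Pi\ge2^{5j}$. For large $j$ this contradicts \eqref{degree}.
\end{proof}

\section{Remarks on numerical aspects and on the dimension 3}

Theorems \ref{bounded} and \ref{lower} make precise the advice of \cite{HK} that the curve should be near the control zone. For a smooth target and any $\alpha>0$, bounded controls achieve a small error $\varepsilon$ while keeping the curve at distance at least $\varepsilon^\alpha$ from the boundary. Neither $\gamma_0$ nor $\gamma_1$ has to be near $\Gamma$: it is enough that the particles of the curve pass by it in turn. Our constants depend on the data and are not explicit, because Proposition \ref{loop} and the connectedness argument are qualitative. We therefore make no claim about the performance of a numerical scheme.

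We have not treated curves which surround holes of $\Omega$, nor surfaces in $\R^3$. In dimension three, a moving point of contact visits only a curve of particles. One would need contact along a moving curve, and the scalar equation \eqref{gap} would no longer suffice to preserve it. We leave open whether Theorem \ref{exact} holds in that case.

\end{document}
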